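# The Price of Determinism in Bandit Optimization with Batch Pairwise Comparison Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the maximization of a smooth, strongly concave function of $d$ variables over $T$ periods through the batch comparison oracle of Chang, Chen, Wang and Zeng (2025). A comparison lasting $n$ periods has an error of order $n^{-1/2}$, all of which may be bias. We ask whether the decision-maker needs to randomize, and show that she does. For condition numbers $2\le\kappa\le d$ and long horizons, the minimax regret of deterministic policies is $\widetilde\Theta(\kappa d^{3/2}\sqrt T)$, whereas a randomized policy attains $\widetilde O(d\sqrt{\kappa T})$. In particular, the $\widetilde O(d^2+d\sqrt T)$ guarantee stated by Chang et al. holds neither for their algorithm nor for any other deterministic one. For well-conditioned objectives with $k\ge2$ bounded derivatives, we show that the deterministic minimax regret is $\widetilde\Theta(\min\{T,\ d\sqrt T+d^{2-1/k}T^{1/k}\})$ for all $d$ and $T$.

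## 1. Introduction

We consider a decision-maker who maximizes an unknown function $f$ by comparing actions. She holds a pair $(x,x')$ for $n$ periods and then learns $f(x')-f(x)$ up to an error of order $n^{-1/2}$. The error need not be centered, so repeating a short comparison need not improve it. Chang, Chen, Wang and Zeng (2025), henceforth CCWZ, abstracted this oracle from inventory control with censored demand and from network revenue management.

Their model admits randomized policies, but all their algorithms are deterministic. We ask what this restriction costs. The question is natural for this oracle for two reasons.

1. **Bias makes it nontrivial.** Under independent Gaussian noise, comparing an action with itself yields a random number. A deterministic policy can then imitate a randomized one at the cost of one period. A biased oracle need not supply any randomness.

2. **Deterministic experiments are attractive in practice.** Moving one price at a time is easy to explain and to reproduce. If this design is inefficient, one would like to know whether a better deterministic design exists.

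### 1.1. Our contributions

Let $\kappa=M/\sigma$, where $M$ bounds the derivatives of $f$ and $\sigma$ is its modulus of strong concavity.

- Every deterministic policy has regret $\widetilde\Omega(\min\{\kappa,d\}\,d^{3/2}\sqrt T)$ at long horizons (Theorem 1). This holds for arbitrary adaptive choices of actions and batch lengths, and it contradicts Theorem 2 of CCWZ.
- A deterministic policy attains $\widetilde O(\kappa d^{3/2}\sqrt T)$ on the function class of CCWZ (Theorem 2). Thus the exponents of $\kappa$, $d$ and $T$ are all sharp for $\kappa\le d$.
- For fixed $\kappa$, we determine the deterministic rate at every order of smoothness $k$ (Theorem 3). The loss from determinism is permanent for $k=2$. For $k\ge3$ it ends at $T\approx d^{(2k-2)/(k-2)}$.
- A randomized policy, assembled from known tools, attains $\widetilde O(d\sqrt{\kappa T})$ (Theorem 4). For $\kappa\le d$, randomization therefore saves a factor of at least $\sqrt{\kappa d}$, up to logarithms.

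### 1.2. Related works

**Table 1.** Leading regret terms for smooth, strongly concave objectives.

| | feedback | policies | regret |
|---|---|---|---|
| Shamir (2013) | unbiased | randomized | $\Omega(d\sqrt T)$ |
| CCWZ, as stated | biased | deterministic | $\widetilde O(M\kappa^4d\sqrt T)$ |
| **Theorems 1, 2** ($\kappa\le d$) | biased | deterministic | $\widetilde\Theta(\kappa d^{3/2}\sqrt T)$ |
| **Theorem 3** (fixed $\kappa$) | biased | deterministic | $\widetilde\Theta(d\sqrt T+d^{2-1/k}T^{1/k})$ |
| **Theorem 4** | biased | randomized | $\widetilde O(d\sqrt{\kappa T})$ |

*Bounded errors.* Berahas et al. (2022) and Scheinberg (2022) compare particular deterministic and randomized gradient estimators. Singer and Vondrák (2015), Risteski and Li (2016) and Loginov et al. (2026) bound the adversarial error that randomized methods can tolerate. We borrow from this literature the idea of hiding a direction nearly orthogonal to all queries. Against a deterministic policy we can also fit the objective itself to the queries.

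*Deterministic lower bounds.* Kerger (2026) and Wu et al. (2026) count exact evaluations in convex optimization. Kornowski (2026) and Peng et al. (2026) study the price of determinism for nonconvex problems. Our bounds concern cumulative regret when the policy chooses, and pays for, each accuracy.

*Accuracy at a price.* Suvorikova et al. (2026) analyze finite differences with costly function values. At the price exponent relevant here, their cost bound grows like $\kappa^3$, whereas Theorem 2 corresponds to $\kappa^2$. Hu et al. (2024) and Paing and Jacot (2026) reduce the cost of biased gradients by multilevel randomization. Theorem 4 uses that device, and Theorem 2 has to do without it. Other tools are credited where they appear.

## 2. Problem formulation and assumptions

### 2.1. The pairwise comparison oracle

Let $\mathcal X\subseteq[0,1]^d$ be convex and compact, and fix $\gamma_1>0$, $\gamma_2\ge0$ and $T\ge2$.

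**Definition 1 (CCWZ).** An oracle $\mathcal O$ is *consistent* for $f$ if a call $\mathcal O(n,x,x')$ uses $n$ periods and returns $y$ such that, conditionally on the past, for all $\delta\in(0,1)$,
$$\Pr\Big[|y-(f(x')-f(x))|>\sqrt{(\gamma_1+\gamma_2\ln(1/\delta))/n}\Big]\le\delta .$$

### 2.2. Function classes and assumptions

The class $\Sigma_d(k,M)$ consists of the $C^k$ functions on $\mathcal X$ whose partial derivatives of orders $0,\dots,k$ are bounded by $M$ in absolute value. The class $\Gamma_d(\sigma)$ consists of the $C^2$ functions with $-\nabla^2f\succeq\sigma I$. Norms and balls $B(x,r)$ are Euclidean.

**Assumption 1.** The maximizer $x^*$ satisfies $B(x^*,\rho)\subseteq\mathcal X$ for a known $\rho>0$.

Let $\mathcal F$ be the set of $f\in\Sigma_d(2,M)\cap\Gamma_d(\sigma)$ satisfying Assumption 1. Put $\mathcal X^\circ=\{x:B(x,\rho)\subseteq\mathcal X\}$. We take the knapsack penalty of CCWZ to be zero.

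The *standard domain* is the ball of radius $1/2$ inscribed in the cube, with $\rho=1/4$ and the origin moved to its center. On this domain, let $\mathcal F_k$ consist of the $f\in\mathcal F\cap\Sigma_d(k,M)$ with $-\nabla^2f\preceq MI$.

### 2.3. Admissible policies and regret

A policy chooses calls $(n_\tau,x_\tau,x'_\tau)$ sequentially, with $\sum_\tau n_\tau=T$. It is *deterministic* if each call is a function of the earlier answers. Its regret is
$$\sum_\tau n_\tau\big(2f(x^*)-f(x_\tau)-f(x'_\tau)\big).$$
We work with the convex function $F=-f$ and write $F^*=F(x^*)$. The letters $c,C$ denote positive constants, universal unless stated otherwise, and $\Pi$ denotes Euclidean projection.

Put $\bar\gamma=\gamma_1+2\gamma_2\ln T$. In upper bounds we may assume that every answer has error at most $\sqrt{\bar\gamma/n}$. Indeed, replacing all other answers by exact ones changes the run with probability at most $1/T$, and the expected regret by at most $4M$. Our algorithms are cut off at time $T$, which can only reduce their regret.

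All remaining proofs are in the supplementary material.

## 3. Lower bound for deterministic policies

The proof is based on two ideas.

1. We run the policy on a fixed quadratic and record its calls. Few calls can be long, so some direction $v$ is orthogonal to all points of long calls and nearly orthogonal to all differences between recorded points.
2. We tilt the *gradient* by a multiple of $v$ at every recorded point, while almost preserving the *values* there. The optimum moves, but the recorded answers remain legal.

### 3.1. Approximate interpolation

The second step uses a version, with slack, of the smooth convex interpolation of Taylor, Hendrickx and Glineur (2017).

**Lemma 1.** *Let $(s_i,p_i,c_i)$ be a bounded family in $\mathbb R^d\times\mathbb R^d\times\mathbb R$, and let $K>0$. There is a convex $H:\mathbb R^d\to\mathbb R$ with $K$-Lipschitz gradient such that, for all $x,p\in\mathbb R^d$,*
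$$\sup_i\{c_i+\langle p_i,x-s_i\rangle\}\le H(x)\le\sup_i\Big\{c_i+\langle p_i,x-s_i\rangle+\frac{\|p-p_i\|^2}{2K}\Big\}.$$

### 3.2. A hidden direction

List both points of every recorded call as $s_1,\dots,s_N$. Let $n_i$ be the length of the call containing $s_i$, so that $\sum_in_i=2T$. Define the tolerances
$$\delta_i=\tfrac14\sqrt{\gamma_1/n_i},\qquad \delta_*=\tfrac18\sqrt{\gamma_1d/T},$$
and add the point $s_0=0$ with $\delta_0=0$. For a unit vector $v$, let $\theta_{ij}=|\langle v,s_i-s_j\rangle|/\|s_i-s_j\|$, with $0/0=0$.

**Lemma 2.** *Let $\frac12\le a\le d/(2304\ln d)$ and $\varepsilon=ad\delta_*/(16\ln d)$. There is a unit vector $v$ such that:*

1. *$\varepsilon\theta_{ij}^2/a\le\delta_i+\delta_j$ for all $i,j$;*
2. *$9a\varepsilon\theta_{i0}^2\le\varepsilon/8+\delta_i$ for all $i$;*
3. *$\sum_{i\ge1}n_i\theta_{i0}^2\le T/2$.*

Lemma 2 loses a factor $\ln d$ but no factor $\ln T$. A policy may make exponentially many calls, but such calls are short, and their large tolerances pay for the union bound.

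### 3.3. Regret analysis

**Theorem 1.** *Let $d$ exceed a universal constant, let $\kappa\ge2$, and let $T\ge\gamma_1\kappa^2d^3/\sigma^2$. For every deterministic policy on the standard domain, there are $f\in\mathcal F_2$ and a deterministic consistent oracle under which the regret is at least*
$$c\,\min\Big\{\kappa,\frac d{\ln d}\Big\}\,\frac{d^{3/2}}{\ln d}\,\sqrt{\gamma_1T}.$$

**Remark 1.** Take $M=2$, $\sigma=\gamma_1=1$ and $T=4d^3$. Theorem 1 gives regret $\Omega(d^3/\ln d)$, while Theorem 2 of CCWZ asserts $\widetilde O(d^{5/2})$ for a deterministic algorithm. Their interior assumption holds with $\ell_\infty$-radius $1/(4\sqrt d)$, and their bound does not involve this radius. The discrepancy can be located in their proof. Their gradient lemma has a factor $\sqrt d$ on the oracle error, and this factor is dropped when the lemma is substituted into the convergence bound.

**Remark 2.** The network revenue management bound in Corollary 2 of CCWZ is deduced from their Theorem 2, so it needs a new argument. Theorem 1 does not refute that bound, because the seller there observes demands and faces a particular oracle.

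## 4. A deterministic algorithm for strongly concave functions

Theorem 1 reflects the cost of a single accurate gradient. To match it, an algorithm can afford only polylogarithmically many gradients at the final accuracy. We achieve this by recursion: each level takes a few accelerated proximal steps, and their subproblems are solved with coarser gradients.

Throughout this section,
$$L=dM,\quad J=\lceil\log_2(2d\kappa)\rceil,\quad m=2\cdot640^4J^5,\quad P=m^2d\kappa,\quad R_0=\frac{\rho}{9mP}.$$
The Hessian of $F$ has trace at most $L$, so $\nabla^2F\preceq LI$.

### 4.1. Finite differences

The routine $\mathrm{Grad}(x,\zeta)$ sets $h=\zeta/(M\sqrt d)$ and $n=\lceil\bar\gamma M^2d^2/\zeta^4\rceil$. It returns the vector with coordinates $\mathcal O(n,x+he_j,x-he_j)/(2h)$.

**Lemma 3.** *If $B(x,h)\subseteq\mathcal X$, then $\mathrm{Grad}(x,\zeta)$ is within $\zeta$ of $\nabla F(x)$. Its regret is at most $dn\,[\,2(F(x)-F^*)+\zeta^2/L\,]$.*

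### 4.2. Recursive proximal acceleration

A *regularized objective* is a function $\Phi=F+\sum_i\frac{\lambda_i}2\|\cdot-y_i\|^2$ with known $\lambda_i>0$ and $y_i$. Its *modulus* is $\lambda=\sigma+\sum_i\lambda_i$, and its minimizer is $x_\Phi$. We write $\mathrm{Grad}_\Phi$ for $\mathrm{Grad}$ plus the gradient of the known quadratic terms.

> **Algorithm 1.** $\mathrm{Contract}(\Phi,z_0,R)$, where $\Phi$ has modulus $\lambda$.
>
> 1. Set $\zeta=\lambda R/128$, $\Lambda=m^2\lambda/128$ and $\xi=\sqrt m\,\lambda R/(640J)$.
> 2. If $\lambda\ge8L$, return $z_0-\mathrm{Grad}_\Phi(z_0,\zeta)/\lambda$.
> 3. Set $x_0=z_0$, $a_t=t/(4\Lambda)$ and $A_t=t(t+1)/(8\Lambda)$. For $t=1,\dots,m$:
>    - $y_t=(A_{t-1}x_{t-1}+a_tz_{t-1})/A_t$;
>    - $x_t=\mathrm{Settle}(\Phi+\frac\Lambda2\|\cdot-y_t\|^2,\ y_t,\ 3R,\ \xi)$;
>    - $z_t=\Pi_{B(z_0,R)}\big(z_{t-1}-a_t\mathrm{Grad}_\Phi(x_t,\zeta)\big)$.
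> 4. Return $x_m$.

> **Algorithm 2.** $\mathrm{Settle}(\Psi,w,R,\xi)$, where $\Psi$ has modulus $\lambda$.
>
> 1. Let $I\ge0$ be the least integer with $2^I\xi/\lambda\ge R$.
> 2. For $i=I,I-1,\dots,1$, set $w\leftarrow\mathrm{Contract}(\Psi,w,2^i\xi/\lambda)$.
> 3. While $\lambda<L$: set $\Psi\leftarrow\Psi+\frac\lambda2\|\cdot-w\|^2$, then $\lambda\leftarrow2\lambda$, then $w\leftarrow\mathrm{Contract}(\Psi,w,2\xi/\lambda)$.
> 4. Return $w$.

Algorithm 1 follows the accelerated proximal extragradient scheme of Monteiro and Svaiter (2013). As in d'Aspremont (2008), a bounded search region keeps gradient errors from accumulating. Step 3 of Algorithm 2 is the recursive regularization of Allen-Zhu (2018).

**Lemma 4.** *Suppose that $F-\frac\sigma2\|\cdot\|^2$ is convex with $L$-Lipschitz gradient on $\mathbb R^d$, and that every gradient request is answered to the stated accuracy.*

1. *If $\|z_0-x_\Phi\|\le R$, then Contract returns $x$ with $\Phi(x)-\min\Phi\le\lambda R^2/8$. In particular, $\|x-x_\Phi\|\le R/2$.*
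2. *If $\|w-x_\Psi\|\le R$, then Settle returns $x$ with $\|\nabla\Psi(x)\|\le5J\xi$, where $\Psi$ is its input objective.*

The $m$ subproblems of Contract use gradients that are coarser by a factor of order $\sqrt m/J$. The price of a gradient is the inverse fourth power of its accuracy. Hence all subproblems together cost less than the level above them. The next lemma turns this into a regret bound, and requires $F$ to be defined only on $\mathcal X$.

**Lemma 5.** *Let $f\in\mathcal F$, $\|z_0-x^*\|\le R\le R_0$ and $W=m^3\kappa^2d^3\bar\gamma$. Then $\mathrm{Contract}(F,z_0,R)$ compares only points of $\mathcal X$ and returns $x\in\mathcal X$ with $F(x)-F^*\le\sigma R^2/8$. Its regret is at most*
$$CW/(\sigma R^2)+3m^3dP^3\sigma R^2.$$

### 4.3. Main algorithm

> **Algorithm 3.**
>
> 1. Start at any $x\in\mathcal X^\circ$. Repeat $x\leftarrow\Pi_{\mathcal X^\circ}\big(x-\mathrm{Grad}(x,\sigma R_0/2)/L\big)$ for $\lceil d\kappa\ln(2\sqrt d/R_0)\rceil$ steps.
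> 2. For $R=R_0,R_0/2,\dots$, set $x\leftarrow\mathrm{Contract}(F,x,R)$. Stop after the first call with $\sigma R^2\le\sqrt{W/T}$.
> 3. Play $(x,x)$ until time $T$.

**Theorem 2.** *For every $f\in\mathcal F$ and every consistent oracle, the expected regret of Algorithm 3 is at most*
$$C\kappa d^{3/2}\sqrt{\bar\gamma T}\,\ln^8(2d\kappa)+\mathrm{poly}(d,M,1/\sigma,1/\rho,\bar\gamma).$$

For $2\le\kappa\le d$, this matches Theorem 1 up to logarithmic factors once $T$ exceeds a polynomial in the parameters. If $\gamma_2=0$, the remaining factor is a power of $\ln d$, uniformly in $T$.

**Remark 3.** The constant in $m$ is chosen to shorten the proof. Algorithm 3 is meant to establish the rate and is not practical as written.

## 5. Smoother functions

The hard function in Theorem 1 bends on a small scale. Bounds on higher derivatives limit such bending, and the next theorem measures the effect.

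**Theorem 3.** *Fix an integer $k\ge2$ and constants $M\ge2\sigma$, $\gamma_1$ and $\gamma_2$. For all $d$ and $T$, the minimax expected regret of deterministic policies over $\mathcal F_k$ and consistent oracles equals*
$$\min\big\{T,\ d\sqrt T+d^{2-1/k}T^{1/k}\big\},$$
*up to powers of $\ln(2dT)$ and factors depending on the fixed constants.*

The upper bound uses classical higher-order differences (Fabian 1967). The new part is the lower bound $d^{2-1/k}T^{1/k}$. It shows that no deterministic design improves on coordinate differences by more than logarithmic factors, at any order of smoothness.

## 6. A randomized algorithm

We combine the spherical gradient estimator of Flaxman, Kalai and McMahan (2005) with the randomized telescoping sum of McLeish (2011) and Rhee and Glynn (2015).

> **Algorithm 4.** Set $Q=\lceil\log_2T\rceil$ and $r^2=\min\{\rho^2/4,\ Qd\sqrt{\bar\gamma/(\sigma MT)}\}$. Choose $x_1\in\mathcal X^\circ$. For $t=1,2,\dots$:
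>
> 1. Draw $u$ uniformly from the unit sphere.
> 2. For $j=0,1,\dots,Q$, obtain $y_j=\mathcal O(2^j,x_t+ru,x_t-ru)$, then toss a fair coin and stop on tails. Let $S$ be the last index used.
> 3. Set $Y=y_0+\sum_{j=1}^S2^j(y_j-y_{j-1})$ and $\hat g_t=\frac d{2r}Yu$.
> 4. Set $x_{t+1}=\Pi_{\mathcal X^\circ}\big(x_t-\frac2{\sigma t}\hat g_t\big)$.

**Theorem 4.** *Let $f\in\mathcal F$ and $G=\sup_{\mathcal X}\|\nabla f\|\le M\sqrt d$. For every consistent oracle, the expected regret of Algorithm 4 is at most*
$$CQ^2d\sqrt{\kappa\bar\gamma T}+CQ^3d^2(G^2+\bar\gamma/\rho^2)/\sigma+4M.$$

On $\mathcal F_k$ we have $G\le M$. Together with Section EC.3.2, this shows that the randomized minimax regret in the setting of Theorem 3 is $\widetilde\Theta(\min\{T,d\sqrt T\})$. The additional term $d^{2-1/k}T^{1/k}$ is therefore due entirely to determinism.

## 7. Conclusion and future directions

With biased comparisons, the dimension dependence of the unbiased problem remains attainable, but in general only by randomizing. We leave two questions open.

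**Very large condition numbers.** Theorem 1 stops growing at $\kappa\approx d$, where it gives $\widetilde\Omega(d^{5/2}\sqrt T)$. This is also a lower bound for general concave objectives. We have not determined the rate beyond that point.

**Conditioning for randomized policies.** We have not shown that the factor $\sqrt\kappa$ in Theorem 4 is necessary. The gain from randomization may thus exceed $\sqrt{\kappa d}$.

## References

- Allen-Zhu Z (2018). How to make the gradients small stochastically. *NeurIPS*.
- Ball K (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*.
- Berahas AS, Cao L, Choromanski K, Scheinberg K (2022). A theoretical and empirical comparison of gradient approximations in derivative-free optimization. *Found. Comput. Math.* 22.
- Chang X, Chen X, Wang Y, Zeng Z (2025). Continuum-armed bandit optimization with batch pairwise comparison oracles. arXiv:2505.22361.
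- d'Aspremont A (2008). Smooth optimization with approximate gradient. *SIAM J. Optim.* 19.
- Fabian V (1967). Stochastic approximation of minima with improved asymptotic speed. *Ann. Math. Statist.* 38.
- Flaxman A, Kalai A, McMahan HB (2005). Online convex optimization in the bandit setting. *SODA*.
- Hu Y, Wang J, Chen X, He N (2024). Multi-level Monte-Carlo gradient methods for stochastic optimization with biased oracles. arXiv:2408.11084.
- Kerger P (2026). Closing the oracle-complexity gap in derivative-free convex optimization. arXiv:2607.13335.
- Kornowski G (2026). The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837.
- Loginov T, et al. (2026). Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.
- McLeish D (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.* 17.
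- McShane EJ (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* 40.
- Monteiro RDC, Svaiter BF (2013). An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.* 23.
- Paing A, Jacot A (2026). Convex optimization is free when accuracy is expensive. arXiv:2609.35418.
- Peng Y, Tang Z, Jia W (2026). Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550.
- Rhee C, Glynn PW (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.
- Risteski A, Li Y (2016). Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*.
- Scheinberg K (2022). Finite difference gradient approximation: To randomize or not? *INFORMS J. Comput.* 34.
- Shamir O (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*.
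- Singer Y, Vondrák J (2015). Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*.
- Suvorikova A, et al. (2026). Wall-clock complexity for zeroth-order optimization with tunable oracle fidelity. arXiv:2605.31346.
- Taylor AB, Hendrickx JM, Glineur F (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161.
- Wu W, et al. (2026). Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization. arXiv:2609.18728.

---

# Supplementary material: proofs

## EC.1. Proofs of results in Section 3

### EC.1.1. Proof of Lemma 1

Define
$$H(x)=\min_y\Big\{\sup_i\Big[c_i+\langle p_i,y-s_i\rangle+\frac{\|p_i\|^2}{2K}\Big]+\frac K2\|x-y\|^2\Big\}.$$
This is the Moreau envelope of a finite convex function, so it is convex with $K$-Lipschitz gradient. The lower bound follows from
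$$\langle p_i,y-x\rangle+\frac{\|p_i\|^2}{2K}+\frac K2\|x-y\|^2\ge0.$$
The upper bound follows by taking $y=x-p/K$. ∎

### EC.1.2. Proof of Lemma 2

Call an index $i\ge1$ *long* if $n_i>4T/d$, and *short* otherwise. There are fewer than $d/2$ long indices. Let $E$ be the span of the long points, and draw $v$ uniformly from the unit sphere of $E^\perp$.

A coordinate of a uniform unit vector in $\mathbb R^n$ has second moment $1/n$. Its square exceeds $t$ with probability at most $2e^{-nt/2}$ (Ball 1997, Lemma 2.2). Since $\dim E^\perp\ge d/2$, every fixed $z$ satisfies
$$\Pr\big[\langle v,z\rangle^2>t\|z\|^2\big]\le2e^{-dt/4},\qquad \mathbb E\langle v,z\rangle^2\le2\|z\|^2/d.\tag{1}$$

For short $i$, put $u_i=\delta_i/\delta_*\ge1$. Then $u_i^{-2}=dn_i/(4T)$, so $\sum_{\rm short}u_i^{-2}\le d/2$. Put $u_i=0$ for all other indices.

*Property 1.* If neither index is short, then $\theta_{ij}=0$. Otherwise, by (1), the property fails for the pair with probability at most $2d^{-4(u_i+u_j)}$. Since $d^{-4u}\le d^{-4}u^{-2}$ for $u\ge1$,
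$$Z:=\sum_{\rm short}d^{-4u_i}\le d^{-3}/2.$$
The total failure probability is at most $2Z(Z+d/2+1)\le d^{-2}$.

*Property 2.* Only short indices can fail. As $d/(36a)\ge64\ln d$, index $i$ fails with probability at most
$$2\exp\Big(-\frac d{36a}\Big(\frac18+\frac{\delta_i}\varepsilon\Big)\Big)\le2d^{-8}e^{-2\delta_i/\varepsilon}\le2d^{-8}\frac{\varepsilon^2}{\delta_i^2}.$$
Since $\varepsilon\le d^2\delta_*$, these probabilities sum to at most $d^{-3}$.

*Property 3.* The sum has mean at most $4T/d$. It exceeds $T/2$ with probability at most $8/d$.

The hypothesis on $a$ forces $d>1000$, so the three failure probabilities sum to less than one. ∎

### EC.1.3. Proof of Theorem 1

Set $a=\min\{\kappa/4,\ d/(2304\ln d)\}$, which is at least $1/2$ for large $d$. Set $A=a\sigma$, so that $\sigma+2A\le M$.

Run the policy with exact answers for $F_0(x)=\frac{\sigma+A}2\|x\|^2$, and record its calls. Take $\varepsilon$ and $v$ from Lemma 2, and put $\beta=\sqrt{\sigma\varepsilon}$ and $R=\beta/\sigma$. The condition on $T$ gives $\varepsilon\le\sigma/128$, so $R\le1/8$.

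Apply Lemma 1 with
$$K=2A,\qquad p_i=As_i,\qquad c_i=\tfrac A2\|s_i\|^2+\beta\langle v,s_i\rangle-\delta_i\qquad(0\le i\le N),$$
and define
$$F_1(x)=\tfrac\sigma2\|x\|^2+H(x)-\beta\langle v,x\rangle.$$
This function is $\sigma$-strongly convex with $M$-Lipschitz gradient.

*The recorded values barely change.* The lower bound in Lemma 1 gives $F_1(s_j)\ge F_0(s_j)-\delta_j$. The upper bound with $p=As_j$, followed by property 1 of Lemma 2, gives
$$\begin{aligned}
F_1(s_j)-F_0(s_j)&\le\max_i\big\{-\tfrac A4\|s_i-s_j\|^2+\beta\langle v,s_i-s_j\rangle-\delta_i\big\}\\
&\le\max_i\{\beta^2\theta_{ij}^2/A-\delta_i\}\le\delta_j .
\end{aligned}$$

*The minimum drops.* Since $a\ge1/2$, we have $(AR+\beta)^2/A=\varepsilon(a+1)^2/a\le9a\varepsilon$. The upper bound with $p=0$, followed by property 2, gives
$$\begin{aligned}
H(Rv)&\le\max_i\big\{-\tfrac A4\|s_i\|^2+(AR+\beta)\langle v,s_i\rangle-\delta_i\big\}\\
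&\le\max_i\{9a\varepsilon\theta_{i0}^2-\delta_i\}\le\varepsilon/8 .
\end{aligned}$$
Hence $F_1(Rv)\le-\varepsilon/2+\varepsilon/8=-3\varepsilon/8$.

*The recorded points stay high.* The index $0$ in Lemma 1 shows that $H\ge0$. Therefore $F_1(x)\ge\frac\sigma2\|x\|^2-\beta\langle v,x\rangle$. It follows that $F_1(s_i)\ge-\varepsilon\theta_{i0}^2/2$, and that $F_1\ge0$ outside $B(0,2R)$.

*The instance.* Let $F$ be the convolution of $F_1$ with a smooth symmetric probability density of small support. Then $\sigma I\preceq\nabla^2F\preceq MI$. If the support is small enough,
$$0\le F-F_1\le\min\{\varepsilon/16,\delta_1,\dots,\delta_N\}.$$
Thus $F^*\le-5\varepsilon/16$, and the minimizer has norm at most $2R\le1/4$. Take $f=F^*-F$. On the standard domain, the Hessian bound gives $|f|\le M$ and $\|\nabla f\|\le M$. So $f\in\mathcal F_2$.

The oracle answers $F_0(x)-F_0(x')$ on each recorded triple $(n,x,x')$, and answers exactly otherwise. Since $|F(s_i)-F_0(s_i)|\le2\delta_i$, its error is at most $\sqrt{\gamma_1/n}$, so it is consistent.

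By induction on the calls, the deterministic policy repeats the recorded run. By property 3, its regret is
$$\sum_{i\ge1}n_i(F(s_i)-F^*)\ge2T\cdot\frac{5\varepsilon}{16}-\frac\varepsilon2\cdot\frac T2=\frac38\,\varepsilon T=\frac{3a\,d^{3/2}\sqrt{\gamma_1T}}{1024\ln d}.$$
The argument remains valid if the policy is allowed to query outside $\mathcal X$. ∎

## EC.2. Proofs of results in Section 4

### EC.2.1. Proof of Lemma 3

We have $|\partial_{jj}F|\le M$ and $\sqrt{\bar\gamma/n}\le Mh^2$. Each coordinate therefore has error at most
$$Mh/2+\sqrt{\bar\gamma/n}/(2h)\le Mh=\zeta/\sqrt d.$$
The regret bound follows from $F(x+he_j)+F(x-he_j)\le2F(x)+Mh^2$ and $Mh^2=\zeta^2/L$. ∎

### EC.2.2. Proof of Lemma 4

If $\Psi=\Phi+\frac\Lambda2\|\cdot-y\|^2$, monotonicity of $\nabla\Phi$ gives $\langle y-x_\Psi,x_\Psi-x_\Phi\rangle\ge0$. This inequality, and evaluation of $\Psi$ at $x_\Phi$, give
$$\max\{\|x_\Psi-y\|,\|x_\Psi-x_\Phi\|\}\le\|y-x_\Phi\|,\qquad\min\Psi\le\min\Phi+\tfrac\Lambda2\|y-x_\Phi\|^2.\tag{2}$$

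Each nested call of Contract has at least twice the modulus of its parent, and the recursion stops at modulus $8L$. We may therefore argue by induction from the deepest calls.

*Contract with $\lambda\ge8L$.* The function $\Phi-\frac\lambda2\|\cdot\|^2$ has $L$-Lipschitz gradient. So the output is within $(LR+\zeta)/\lambda\le R/4$ of $x_\Phi$. Its optimality gap is at most $(\lambda+L)R^2/32\le\lambda R^2/8$.

*Settle.* Each call in Step 2 halves the distance bound. Let $(\Psi_j,\lambda_j,w_j)$ be the state after $j$ passes of Step 3. We claim that $\|w_j-x_{\Psi_j}\|\le\xi/\lambda_j$. Step 2 gives this for $j=0$. If it holds for $j$, then (2) gives
$$\|w_j-x_{\Psi_{j+1}}\|\le\xi/\lambda_j=2\xi/\lambda_{j+1},$$
and the next call of Contract gives it for $j+1$.

It follows that $\|w_{j+1}-w_j\|\le\frac32\xi/\lambda_j$. The loop ends at some $q\le J$ with $\lambda_q\ge L$, and summing gives $\|w_q-w_j\|\le3\xi/\lambda_j$. Hence
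$$\|\nabla\Psi_0(w_q)\|\le\|\nabla\Psi_q(w_q)\|+\sum_{j<q}\lambda_j\|w_q-w_j\|\le2\xi+3J\xi\le5J\xi .$$

*Contract with $\lambda<8L$.* Put $\eta=5J\xi=\sqrt m\,\lambda R/128$ and $\Psi^{(t)}=\Phi+\frac\Lambda2\|\cdot-y_t\|^2$. The projection ensures $\|z_t-x_\Phi\|\le2R$.

We claim that $\|x_t-x_\Phi\|\le2R+tR/m$. Given the claim for $t-1$, we have
$$\|y_t-x_\Phi\|\le2R+(t-1)R/m\le3R.\tag{3}$$
By (2), the hypothesis of Settle holds, so $\|\nabla\Psi^{(t)}(x_t)\|\le\eta$. Thus $x_t$ is within $\eta/\Lambda\le R/m$ of $x_{\Psi^{(t)}}$. Another application of (2) proves the claim for $t$.

Write $g_t=\nabla\Phi(x_t)$, $\Delta_t=\Phi(x_t)-\min\Phi$ and $D_t=\|z_t-x_\Phi\|$. Convexity and the definition of $y_t$ give
$$A_t\Delta_t-A_{t-1}\Delta_{t-1}\le A_t\langle g_t,x_t-y_t\rangle+a_t\langle g_t,z_{t-1}-x_\Phi\rangle .$$
Since $\|g_t+\Lambda(x_t-y_t)\|\le\eta$,
$$\langle g_t,x_t-y_t\rangle\le(\eta^2-\|g_t\|^2)/(2\Lambda).$$
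The ball $B(z_0,R)$ contains $x_\Phi$, so the projection step gives
$$a_t\langle g_t,z_{t-1}-x_\Phi\rangle\le\tfrac12(D_{t-1}^2-D_t^2)+a_t^2(\|g_t\|^2+\zeta^2)+2a_t\zeta R .$$
Because $a_t^2\le A_t/(2\Lambda)$, the total coefficient of $\|g_t\|^2$ is nonpositive. Summing over $t$ and using $\zeta\le\eta$, we obtain
$$\Delta_m\le\frac{R^2}{2A_m}+\frac{m\eta^2}\Lambda+2\zeta R\le\Big(\frac1{32}+\frac1{128}+\frac1{64}\Big)\lambda R^2\le\frac{\lambda R^2}8.\qquad∎$$

### EC.2.3. Proof of Lemma 5

*Extension.* Let $U=F-\frac\sigma2\|\cdot\|^2$ and $s,s'\in B(x^*,\rho/3)$. Put $p=\nabla U(s')-\nabla U(s)$. The point $s'-p/L$ lies in $B(x^*,\rho)$. Bound $U$ at that point from below by its tangent at $s$, and from above by its quadratic bound at $s'$. This gives
$$U(s')\ge U(s)+\langle\nabla U(s),s'-s\rangle+\|p\|^2/(2L).$$
Lemma 1, applied to the triples $(s,\nabla U(s),U(s))$ with $K=L$, therefore yields a function $H$ equal to $U$ on $B(x^*,\rho/3)$.

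For the analysis, replace $F$ by $H+\frac\sigma2\|\cdot\|^2$, which still has minimizer $x^*$. If a gradient request has $B(x,h)\not\subseteq B(x^*,\rho/3)$, answer it exactly. Then Lemma 4 applies. We show below that no such request occurs, so this run is the actual run.

*The recursion tree.* Let the nodes be the calls of Contract. For a node $u$ with objective $\Phi_u$, modulus $\lambda_u$ and radius $R_u$, set
$$\omega_u=(\lambda_uR_u)^{-4},\qquad \epsilon_u=\lambda_uR_u^2.$$
Let $\mathcal E_u$ be the sum of $\epsilon$ over $u$ and its ancestors. Every node has $\lambda_u\le m^2L$.

Consider an internal node with parameters $\lambda,R,\Lambda,\xi$. The choice of $m$ gives $\xi\ge\lambda R$. Each of its $m$ calls of Settle creates two kinds of children:

- children with $\lambda'R'=2^i\xi$ for $1\le i\le I$, where $2^I\le6m^2$;
- at most $J$ children with $\lambda'R'=2\xi$.

All children have $\lambda'\ge\Lambda$ and $R'\le6R$. Consequently,
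$$\sum_{\rm children}\omega'\le\frac{mJ}{\xi^4}=\frac\omega2,\qquad\sum_{\rm children}\omega'\epsilon'\le\frac{mJ}{\xi^2\Lambda}\le\frac{\omega\epsilon}2.\tag{4}$$

Put $b=m^2/128$. A node has at most $m(J+\log_2(6m^2))\le b$ children. The modulus grows by a factor of at least $b$ per level, and internal nodes have modulus below $8L$. So the depth $D$ satisfies $b^D\le8bd\kappa\le P/2$. The tree thus has at most $P$ nodes. With $R$ now the radius at the root,
$$\mathcal E_u\le m^2L\sum_{t\le D}36^tR^2\le P^2\sigma R^2.\tag{5}$$

*Values at the requested points.* By (2) and (3), the minimum of a child's objective exceeds $\min\Phi_u$ by at most
$$\tfrac92\Lambda R_u^2+\sum_j\frac{\xi^2}{2\lambda_j}\le\tfrac92\Lambda R_u^2+\frac{\xi^2}\Lambda\le m^2\epsilon_u.$$
An internal node requests gradients at the points $x_t$, and
$$F(x_t)\le\Psi^{(t)}(x_t)\le\min\Phi_u+\tfrac92\Lambda R_u^2+\frac{\eta^2}{2\Lambda}\le\min\Phi_u+m^2\epsilon_u.$$
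A leaf requests a gradient at its starting point, where $F\le\Phi_u\le\min\Phi_u+\epsilon_u$.

Add these bounds along the path from the root, and use $\lambda_u\le m^2L$. Every request $\mathrm{Grad}(x,\zeta)$ made by $u$ then satisfies
$$F(x)-F^*\le m^2\mathcal E_u,\qquad\zeta^2/L\le m^2\mathcal E_u.\tag{6}$$
By (5) and (6), $\|x-x^*\|\le\sqrt2\,mPR$ and $h\le mPR$. Since $R\le R_0$, all requests stay inside $B(x^*,\rho/3)$. The final output lies there too, by Lemma 4.

*Regret.* A node makes at most $m$ requests, each with $n\le1+128^4\bar\gamma M^2d^2\omega_u$. By Lemma 3 and (6), the total regret is at most
$$3m^3d\sum_u\big(1+128^4\bar\gamma M^2d^2\omega_u\big)\mathcal E_u .$$
By (5), $\sum_u\mathcal E_u\le P^3\sigma R^2$. By (4), the sum of $\omega$ over the subtree of $u$ is at most $2\omega_u$. Exchanging the order of summation and using (4) again gives
$$\sum_u\omega_u\mathcal E_u\le2\sum_u\omega_u\epsilon_u\le\frac4{\sigma^3R^2}.$$
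Substituting these two bounds proves the lemma. ∎

### EC.2.4. Proof of Theorem 2

Each update in Step 1 satisfies
$$\|x^+-x^*\|\le(1-\sigma/L)\|x-x^*\|+\sigma R_0/(2L),$$
and its probes lie in $\mathcal X$. So Step 1 ends within $R_0$ of $x^*$. Its duration, and hence its regret, is polynomial in the stated parameters.

Each call in Step 2 halves the distance bound, so Lemma 5 applies to all of them. The last call has $\sigma R^2\ge\min\{\sigma R_0^2,\frac14\sqrt{W/T}\}$. Summing two geometric series bounds the regret of Step 2 by
$$C\sqrt{WT}+CW/(\sigma R_0^2)+Cm^3dP^3\sigma R_0^2.$$
Step 3 costs at most $\sqrt{WT}/4$. Finally, $\sqrt W\le CJ^{15/2}\kappa d^{3/2}\sqrt{\bar\gamma}$. ∎

## EC.3. Proof of Theorem 3

In this section, constants may depend on $k,M,\sigma,\gamma_1,\gamma_2$. Put $\ell=4\ln(2dT)$.

### EC.3.1. Upper bound

Every policy has regret $O(T)$, so it suffices to prove the other bound.

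Let $q=\lfloor k/2\rfloor$. A Vandermonde system gives weights $\alpha_1,\dots,\alpha_q$ such that
$$\sum_i\alpha_i[\pi(i/q)-\pi(-i/q)]=\pi'(0)$$
for all polynomials $\pi$ of degree at most $2q$. Note that $2q\ge k-1$. Apply this rule along each coordinate, with width $h\le1/4$ and calls of length $n$. By Taylor's theorem, the gradient error is at most
$$C\sqrt d\,\big(h^{k-1}+h^{-1}\sqrt{\bar\gamma/n}\big).$$

Run projected gradient descent on $\mathcal X^\circ$ with step size $1/M$. At step $t\ge0$, use
$$R_t=\Big(1-\frac1{2\kappa}\Big)^t,\qquad h_t=c\min\{R_t,(R_t/\sqrt d)^{1/(k-1)}\},\qquad n_t=\Big\lceil\frac{C\bar\gamma d}{R_t^2h_t^2}\Big\rceil.$$
For suitable constants, the gradient error is at most $\sigma R_t/2$. An exact step contracts the distance to $x^*$ by the factor $1-1/\kappa$, so induction gives $\|x_t-x^*\|\le R_t$. The regret of step $t$ is at most
$$Cdn_tR_t^2\le C\bar\gamma d^2\big(R_t^{-2}+(d/R_t^2)^{1/(k-1)}\big).$$

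Let $\varepsilon=d/\sqrt T+d^{2-1/k}T^{1/k-1}$, and commit to $x_t$ as soon as $R_t^2\le\varepsilon$. The total regret is at most
$$C\bar\gamma d^2\big(\varepsilon^{-1}+(d/\varepsilon)^{1/(k-1)}\big)+CT\varepsilon\le C\bar\gamma T\varepsilon.$$

### EC.3.2. The lower bound $d\sqrt T$

This is the argument of Shamir (2013), adapted to comparisons. It also covers randomized policies.

Let $F_z=\frac\sigma2\|x-z\|^2$ for $z\in\{\pm\mu\}^d$. Let a call of length $n$ have independent $N(0,\varsigma^2/n)$ error, where
$$\varsigma^2=\frac{\gamma_1}{K\ell},\qquad\mu^2=\min\Big\{\frac1{16d},\frac\varsigma{2\sigma\sqrt T}\Big\},$$
and $K$ is a large constant.

Suppose that $\mathbb E_z\sum_in_i\|s_i-z\|^2\le Td\mu^2/4$ for every $z$. The Kullback–Leibler divergences from the run under $z$ to the runs under its $d$ neighbors sum to
$$\frac{2\sigma^2\mu^2}{\varsigma^2}\,\mathbb E_z\sum_\tau n_\tau\|x_\tau-x'_\tau\|^2\le\frac{\sigma^2Td\mu^4}{\varsigma^2}\le\frac d4.$$
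By the inequalities of Pinsker and Jensen, the average total variation distance between neighbors is at most $1/2$.

Draw $z$ uniformly, and choose the played point $s_i$ with probability $n_i/(2T)$. In expectation, this point fails to have the sign of $z$ in at least $d/4$ coordinates. Thus $\mathbb E\sum_in_i\|s_i-z\|^2\ge Td\mu^2/2$, a contradiction. Some $z$ therefore has expected regret at least $\sigma Td\mu^2/8$.

To make the oracle consistent, replace every error larger than $\sqrt{\gamma_1/n}$ by zero. This changes the expected regret by at most $2\sigma T^2e^{-K\ell/2}$, which is less than half the bound for large $K$. The minimax regret is thus at least $c\min\{T,d\sqrt{T/\ell}\}$.

### EC.3.3. The lower bound $d^{2-1/k}T^{1/k}$

If $d<64\ell$, this term is at most $64\ell\,d\sqrt T$, and the previous bound suffices. Assume $d\ge64\ell$.

Record the run of the deterministic policy with exact answers for $F_0=\frac{3\sigma}4\|x\|^2$. Use the notation $s_i,\delta_i,\delta_*,E$ of Sections 3.2 and EC.1.2. For a value $\beta>0$ chosen below, set $\nu=\beta\sqrt{4\ell/d}\le\beta/4$.

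Apply (1) to the differences of short points and to the projections of short points onto $E^\perp$. There are at most $4T^2$ such vectors, and $8T^2e^{-\ell}<1$. So there is a unit vector $v\perp E$ such that, for all short $i,j$,
$$\beta|\langle v,s_i-s_j\rangle|\le\nu\|s_i-s_j\|,\qquad\beta|\langle v,s_i\rangle|\le\nu\operatorname{dist}(s_i,E).\tag{7}$$

Thus the tilt $\beta\langle v,\cdot\rangle$ is $\nu$-Lipschitz on the recorded points. We cancel it there with a smoothed form of the Lipschitz extension of McShane (1934). For $h>0$ and short $i$, define
$$\varphi_0(x)=\nu\Big(\sqrt{h^2+\operatorname{dist}(x,E)^2}-h\Big),\qquad\varphi_i(x)=\beta\langle v,s_i\rangle+\nu\Big(\sqrt{h^2+\|x-s_i\|^2}-h\Big),$$
$$w=-\nu h\ln\Big(e^{-\varphi_0/(\nu h)}+e^{-\ell}\sum_{\rm short}e^{-\varphi_i/(\nu h)}\Big),\qquad F=F_0-\beta\langle v,\cdot\rangle+w .$$

*Derivatives.* The gradient of $w$ is a convex combination of the $\nabla\varphi_i$, so $\|\nabla w\|\le\nu$.

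Restrict $y\mapsto\varphi_i(hy)/(\nu h)$ to a line traversed at unit speed. Up to an additive constant, it has the form $\sqrt{p^2+q^2(t-t_0)^2}$ with $p\ge1$ and $|q|\le1$. Its derivatives of orders $1,\dots,k$ are therefore bounded in terms of $k$ alone.

Along this line, the sum $Z$ inside the logarithm satisfies $|Z^{(j)}|\le CZ$ for $j\le k$. So the first $k$ derivatives of $\ln Z$ are bounded as well. Polarization and rescaling give
$$\|D^jw\|_{\rm op}\le C_k\nu h^{1-j}\qquad(1\le j\le k),$$
where $C_k$ depends only on $k$.

Now choose
$$h=\Big(\frac{2C_k\nu}\sigma\Big)^{1/(k-1)},\qquad\beta^2=c\min\Big\{1,\ \frac d\ell\Big(\frac{\delta_*}\ell\Big)^{2(k-1)/k}\Big\}.$$
For small $c$, we have $h\le1$, $\beta\le\sigma/4$ and $\nu h\ell\le\delta_*$. Hence $\|D^jw\|_{\rm op}\le\sigma/2$ for $2\le j\le k$, and $\sigma I\preceq\nabla^2F\preceq2\sigma I$. The minimizer has norm at most $2(\beta+\nu)/(3\sigma)\le1/4$. As in Section EC.1.3, it follows that $F^*-F\in\mathcal F_k$.

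*Consistency.* At a recorded point $s$, (7) gives $\varphi_i(s)\ge\beta\langle v,s\rangle-\nu h$ for every piece $\varphi_i$.

If $j$ is short, then $\varphi_j(s_j)=\beta\langle v,s_j\rangle$. Hence
$$-\nu h(1+2Te^{-\ell})\le F(s_j)-F_0(s_j)\le\nu h\ell,$$
and so $|F(s_j)-F_0(s_j)|\le\delta_*\le\delta_j$.

If $j$ is long, then $\varphi_0(s_j)=0=\langle v,s_j\rangle$. Hence
$$|F(s_j)-F_0(s_j)|\le2Te^{1-\ell}\nu h\le\delta_*/d\le\delta_j.$$
The oracle that repeats the recorded answers is therefore consistent, and the policy repeats its run.

*Regret.* Use the Lipschitz bound on $w$ along the ray through $v$, and use it together with (7) at the recorded points. This gives
$$F^*\le w(0)-\frac{(\beta-\nu)^2}{3\sigma},\qquad F(s_i)\ge w(0)+\frac{3\sigma}4\|s_i\|^2-2\nu\|s_i\|\ge w(0)-\frac{4\nu^2}{3\sigma}.$$
Since $\nu\le\beta/4$, every played point has gap at least $\beta^2/(10\sigma)$. The regret is at least $c\min\{T,\ d^{2-1/k}T^{1/k}/\ell^3\}$. Together with Section EC.3.2, this proves the lower bound. ∎

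## EC.4. Proof of Theorem 4

*The telescoping sum.* Condition on the past and on $u$, and let $\mu=F(x_t+ru)-F(x_t-ru)$. Each coin is tossed after the preceding answer. We may therefore generate $y_0,\dots,y_Q$ as if all coins showed heads, and draw $S$ independently with $\Pr[S\ge j]=2^{-j}$.

Averaging over $S$ turns $Y$ into $y_Q$. Hence $|\mathbb EY-\mu|\le\sqrt{\bar\gamma/T}$. Summing the bounds $|y_j-\mu|\le\sqrt{\bar\gamma}\,2^{-j/2}$ gives $|Y-\mu|\le9\sqrt{\bar\gamma}\,2^{S/2}$. Also $\mathbb E2^S\le Q+1$. In particular, an iteration lasts at most $2(Q+1)$ periods on average, independently of the pair compared.

*The gradient estimate.* Let $F_r(x)$ be the average of $F$ over $B(x,r)$. It is $\sigma$-strongly convex on $\mathcal X^\circ$, and the divergence theorem gives $\nabla F_r(x_t)=\mathbb E_u[\frac d{2r}\mu u]$. Write $\mathbb E_t$ for expectation given the past. Since $|\mu|\le2rG$,
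$$\|\mathbb E_t\hat g_t-\nabla F_r(x_t)\|^2\le\frac VT,\qquad\mathbb E_t\|\hat g_t\|^2\le V,\qquad\text{where }V=Cd^2\Big(G^2+\frac{\bar\gamma Q}{r^2}\Big).$$

*Descent.* Put $D_t=\|x_t-x^*\|$. Strong convexity and Young's inequality give
$$F_r(x_t)-F_r(x^*)\le\mathbb E_t\langle\hat g_t,x_t-x^*\rangle-\frac\sigma4D_t^2+\frac V{\sigma T}.$$
The update gives
$$\langle\hat g_t,x_t-x^*\rangle\le\frac{\sigma t}4(D_t^2-D_{t+1}^2)+\frac{\|\hat g_t\|^2}{\sigma t}.$$
The distance terms telescope, so
$$\sum_{t\le T}\mathbb E[F_r(x_t)-F_r(x^*)]\le CVQ/\sigma.$$

*Regret.* The Laplacian of $F$ is at most $dM$, so $F-\frac M2\|\cdot\|^2$ is superharmonic. The averages of $F$ over the ball and over the sphere of radius $r$ about $x$ therefore lie between $F(x)$ and $F(x)+Mr^2/2$.

The first $T$ iterations cover the horizon. Hence the expected regret is at most
$$CQ\Big(\frac{VQ}\sigma+TMr^2\Big)+4M.$$
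Substituting the values of $V$ and $r$ completes the proof. ∎
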